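# Monotone k-Submodular Maximization Under Individual Knapsack Constraints: A Single-Exponential Algorithm and a Matching Query Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone $k$-submodular functions can be maximized to within a factor $1/2-\epsilon$ in polynomial time under a total size constraint, a matroid, or a fixed number of shared knapsacks. We determine for which $k$ this ratio is attainable when each of the $k$ types has its own knapsack. We give a randomized offline $(1/2-\epsilon)$-approximation algorithm for monotone objectives, with arbitrary costs and budgets, that makes $2^{O(k/\epsilon^{13})}n^{O(1)}$ value queries on $n$ elements. We also prove that every randomized $0.496$-approximation algorithm needs $2^{\Omega(k)}$ value queries when $n\ge k^2$, even with equal budgets and two distinct costs. Hence, for fixed $0<\epsilon\le0.004$, ratio $1/2-\epsilon$ is attainable with $n^{O(1)}$ queries if and only if $k=O(\log n)$.

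*Keywords:* Approximation algorithms; $k$-submodular maximization; individual knapsack constraints; query complexity; randomized rounding.

## 1. Introduction

Many allocation tasks ask both which elements to select and which of $k$ types to give them. Examples are seeding $k$ topics in a social network and installing $k$ kinds of sensors (Ohsaka and Yoshida, 2015). Diminishing returns in such tasks are modeled by $k$-submodular functions.

Let $V$ be a set of $n$ elements. A *$k$-set* is a tuple $\mathbf x=(X_1,\dots,X_k)$ of disjoint subsets of $V$. A function $f$ on $k$-sets is *$k$-submodular* if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)$$
for all $\mathbf x,\mathbf y$. Here the $i$th parts of $\mathbf x\sqcap\mathbf y$ and $\mathbf x\sqcup\mathbf y$ are $X_i\cap Y_i$ and $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$.

Topics and sensor types are often funded separately. Tran *et al.* (2025) therefore studied *$k$-Submodular Maximization under Individual Knapsack constraints* (kSMIK). Given costs $c(e)>0$ and budgets $B_1,\dots,B_k$, the task is to maximize $f(S_1,\dots,S_k)$ subject to $c(S_i)\le B_i$ for every $i$. They obtained ratio $(1-\epsilon)/(2k+2)$ for monotone $f$ and asked for a better one.

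The natural target is $1/2$. No larger constant is possible for all $k$ with polynomially many queries, even without constraints (Iwata *et al.*, 2016), and $1/2-\epsilon$ is attained under the standard constraints on the set of selected elements. Moreover, for ordinary monotone submodular functions, packing into arbitrarily many knapsacks has the same optimal ratio as packing into one (Fairstein *et al.*, 2020). We show that individual knapsacks behave differently: the target is out of reach exactly when $k$ grows faster than $\log n$.

### 1.1. Our contribution

All results concern monotone objectives given by a value oracle.

- **Algorithm (Theorem 1).** We give a randomized offline $(1/2-\epsilon)$-approximation for kSMIK with $2^{O(k/\epsilon^{13})}n^{O(1)}$ queries. It needs no assumption on costs or budgets and violates no budget. One ingredient is a nearly lossless rounding of fractional matchings with small entries, valid for every monotone $k$-submodular objective.
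- **Lower bound (Theorem 2).** Every randomized $0.496$-approximation needs $2^{\Omega(\min\{k,\sqrt n\})}$ queries, even with equal budgets and two distinct costs. This covers streaming algorithms with any memory and any number of passes. A gap of order $1/L^2$ below $1/2$ remains if every cost is at most a $1/L$ fraction of every budget, for any fixed $L$ (Corollary 2).
- **Threshold (Corollary 1).** For fixed $0<\epsilon\le0.004$, ratio $1/2-\epsilon$ is attainable with $n^{O(1)}$ queries if and only if $k=O(\log n)$.

### 1.2. Organization

Section 2 reviews earlier work and Sec. 3 fixes notation. Section 4 presents the algorithm, first with advice about an optimal solution and then without it. Section 5 proves the lower bound, and Sec. 6 concludes.

## 2. Related Work

**Shared constraints.** Without constraints, Iwata *et al.* (2016) obtained ratio $k/(2k-1)$ for monotone objectives, and Chen (2026) proved it optimal. Ratio $1/2$ is known under a total size constraint (Ohsaka and Yoshida, 2015), a matroid (Sakaue, 2017) and one knapsack (Wang, 2025). Ratio $1/2-\epsilon$ is known under a fixed number of shared knapsacks (Zhou *et al.*, 2025; Chen *et al.*, 2026), with an exponent of $n$ that grows with that number.

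**Individual constraints.** Ohsaka and Yoshida (2015) obtained $1/3$ for unit costs. Ene and Nguyen (2022) and Spaeh *et al.* (2023) gave one-pass algorithms for unit costs, with ratios from $1/4$ to about $0.3178$. The latter work also treats costs that are small relative to the budgets. Tran *et al.* (2025) allow arbitrary costs. We know of no published hardness result below $1/2$ for monotone kSMIK.

**Techniques.** Inamdar (2027) gave fixed-parameter approximations for ordinary submodular maximization over matchoids, parameterized by the solution size. Our parameter is the number of types, and solutions may be arbitrarily large.

Our algorithm uses several known ideas:

- continuous greedy (Călinescu *et al.*, 2011; Zhou *et al.*, 2025);
- random separation (Cai *et al.*, 2006);
- guessing a gain and taking the cheapest element that attains it (Ene and Nguyen, 2019);
- non-oblivious local search (Filmus and Ward, 2014), here with a truncated form of the potential of Hart and Mas-Colell (1989) and exponential prices in the spirit of Feldman *et al.* (2009).

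The rounding is related to the nibble method for linear objectives (Kahn, 1996).

The lower bound follows the hidden-solution method (Vondrák, 2013; Iwata *et al.*, 2016). Its outer kernel is that of Chen (2026), and its inner kernel is a variant of the welfare construction of Mirrokni *et al.* (2008). Neither gives a bound below $1/2$ alone. We compose them and use expensive elements to limit how many types can receive cheap ones.

## 3. Preliminaries

**Notations.** A *labeling* with label set $J$ is a set of pairs $(e,j)$, $j\in J$, with at most one pair per element. Thus $k$-sets are the labelings with $J=[k]$. We write $\mathbf 0$ for the empty labeling, $\sqsubseteq$ for inclusion, and $\mathbf s+\mathbf t$ for the union of labelings of disjoint element sets. The labeling $\mathbf s-E$ is $\mathbf s$ with the elements of $E$ erased. For a pair $a$ whose element is unlabeled in $\mathbf s$, put $\Delta_ag(\mathbf s)=g(\mathbf s+a)-g(\mathbf s)$.

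**The objective function.** Call $g$ *admissible* if it is nonnegative and $\Delta_ag(\mathbf s)\ge\Delta_ag(\mathbf t)\ge0$ whenever $\mathbf s\sqsubseteq\mathbf t$ and both marginals are defined. The admissible functions on $k$-sets are exactly the nonnegative monotone $k$-submodular functions (Ward and Živný, 2016). The objective $f$ is admissible with $f(\mathbf 0)=0$, and may be queried at any $k$-set. We write $\mathsf{opt}$ for the optimal value. Ratios of randomized algorithms refer to expected values.

Fix an order of the elements, and let $\mathbf s_{<a}$ be the part of $\mathbf s$ before $a$. For admissible $g$ and $\mathbf s'\sqsubseteq\mathbf s$,
$$g(\mathbf s')\ge g(\mathbf 0)+\sum_{a\in\mathbf s'}\Delta_ag(\mathbf s_{<a}),\tag{1}$$
with equality for $\mathbf s'=\mathbf s$. So if a random $\mathbf s'$ keeps each pair of $\mathbf s$ with probability at least $\theta$, then $\mathbb E\,g(\mathbf s')\ge\theta g(\mathbf s)$.

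**Multilinear extension.** Let $y\ge0$ satisfy $\sum_jy_{e,j}\le1$ for each $e$. A sample $R\sim y$ labels the elements independently, giving $e$ label $j$ with probability $y_{e,j}$. The extension $G(y)=\mathbb E\,g(R)$ is affine in the coordinates of each single element. The derivative
$$\partial_{e,j}G(y)=\mathbb E\,\Delta_{(e,j)}g(R-e)$$
is nonnegative and nonincreasing in $y$. By (1), $G(\theta y)\ge\theta G(y)$ for $\theta\in[0,1]$. We identify labelings with their indicator vectors.

## 4. Proposed Algorithm

Throughout this section, $1/\epsilon\ge10$ is an integer. We split an optimal solution into $O_\epsilon(k)$ heavy pairs and a remainder of light pairs. The light pairs are handled by continuous greedy.

The heavy pairs form a matching between elements and places in the knapsacks. Guessing this matching would take $\Omega(k\log k)$ bits even if its elements were known. Instead, we use $O_\epsilon(k)$ bits to find a good fractional matching with small entries, and round it.

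### 4.1. Rounding and light pairs

Here labels are called *slots* and pairs are called *edges*. A *matching* is a labeling that uses each slot at most once.

**Lemma 1.** *Let $g$ be admissible. Suppose that $0\le y_{e,j}\le\epsilon^6$, $\sum_jy_{e,j}\le1-\epsilon$ and $\sum_ey_{e,j}\le1-\epsilon$ for all $e,j$. Then some matching $M$ in the support of $y$ has $g(M)\ge(1-5\epsilon)G(y)$.*

**Proof.** We first construct a random matching $M$ in the support of $y$ with
$$\mathbb E\,g(M)\ge(1-2\epsilon)G(y)-\epsilon^2\sum_ay_a\Delta_ag(\mathbf 0).\tag{2}$$

*Smoothing.* Put $q=1/\epsilon$. Draw $t\in[0,1]$ with density $qt^{q-1}$, keep each pair of $\mathbf s$ independently with probability $t$, and let $\tilde g(\mathbf s)$ be the expected $g$-value of the result. Then $\tilde g$ is admissible and $(1-\epsilon)g\le\tilde g\le g$. Its extension satisfies $\partial_a\tilde G(x)=\int_0^1qt^q\,\partial_aG(tx)\,dt$. A change of variable gives
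$$\partial_a\tilde G(\theta x)\le\theta^{-q-1}\partial_a\tilde G(x)\qquad(0<\theta\le1).\tag{3}$$

*The process.* Number the slots, and put
$$p_{e,j}=1-\sum_{l<j}y_{e,l}\ge\epsilon,\qquad z_{e,j}=y_{e,j}/p_{e,j}\le\epsilon^5.$$
An element is *free* until it is picked. Process the slots in order.

- If $\sum_{e\text{ free}}z_{e,j}\le1$, slot $j$ picks at most one free element, choosing $e$ with probability $z_{e,j}$.
- Otherwise slot $j$ *overflows*, and picks each free $e$ independently with that probability.

Picked elements receive label $j$. After step $j$, let $x^j$ agree with these labels on picked elements. On a free element $e$, let $x^j_{e,l}=(1-\epsilon)y_{e,l}/p_{e,j+1}$ for $l>j$, and $0$ for $l\le j$. Thus $x^0=(1-\epsilon)y$, and the last point is the final labeling.

*The sequence $\tilde G(x^j)$ is a submartingale.* Condition on the first $j-1$ steps. Let $x'$ be the value that $x^j$ takes if nothing is picked, and let $R\sim x'$. Independently, let $E$ contain each free $e$ independently with probability $z_{e,j}$. Since $p_{e,j+1}=(1-z_{e,j})p_{e,j}$, we obtain a sample from $x^{j-1}$ by taking $R-E$ and giving each element of $E$ label $j$ independently with probability $1-\epsilon$. If $j$ overflows, the claim follows from monotonicity.

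Otherwise, diminishing returns give
$$\tilde g(R-E)\le\tilde g(R)-\sum_{e\in E}\bigl(\tilde g(R)-\tilde g(R-e)\bigr),$$
and therefore
$$\tilde G(x^{j-1})\le\tilde G(x')+\sum_{e\text{ free}}z_{e,j}\,\mathbb E\Bigl[\tilde g(R-e)-\tilde g(R)+(1-\epsilon)\Delta_{(e,j)}\tilde g(R-E-e)\Bigr].$$
The labeling $R-E$ is a sample from a point that dominates $(1-\epsilon^5)x'$. Since $(1-\epsilon^5)^{q+1}\ge1-\epsilon$, inequality (3) bounds the expectation of the last term by $\partial_{e,j}\tilde G(x')$. The right side is thus at most
$$\tilde G(x')+\sum_{e\text{ free}}z_{e,j}\,\mathbb E\bigl[\tilde g(R-e+(e,j))-\tilde g(R)\bigr]=\mathbb E\,\tilde G(x^j).$$
This proves the claim. The final labeling therefore has expected $g$-value at least $\tilde G((1-\epsilon)y)\ge(1-2\epsilon)G(y)$.

*Overflows.* Element $e$ is free before step $j$ with probability exactly $p_{e,j}$. Two distinct elements are both free with probability at most $p_{e,j}p_{e',j}$, because the corresponding inequality holds conditionally at each step. So $\sum_{e\text{ free}}z_{e,j}$ has mean at most $1-\epsilon$ and variance at most $\sum_ez_{e,j}^2p_{e,j}\le\epsilon^5$.

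By Chebyshev's inequality, $j$ overflows with probability at most $\epsilon^3$. An edge $a$ is therefore picked in an overflow with probability at most $\epsilon^3z_a\le\epsilon^2y_a$. Deleting these edges leaves a matching that satisfies (2).

*Removing the additive term.* Let $g^*$ be the largest value of a matching in the support of $y$. Grow a matching $M_t$ in continuous time from $M_0=\emptyset$, letting each edge $a$ disjoint from it join at rate $y_a$. Let $\sigma_t$ be the sum of $y_a\Delta_ag(M_t)$ over these edges. Then $\frac{d}{dt}\mathbb E\,g(M_t)=\mathbb E\,\sigma_t$, and $\sigma_t$ is nonincreasing. Hence $\mathbb E\,\sigma_\epsilon\le g^*/\epsilon$.

Obtain $y'$ from $y$ by zeroing the edges that meet $M_\epsilon$. Each edge is zeroed with probability at most $2\epsilon$, so $\mathbb E\,G(y')\ge(1-2\epsilon)G(y)$ by (1). Applying (2) to $g(M_\epsilon+\cdot)$ and $y'$ gives $g^*\ge(1-2\epsilon)^2G(y)-\epsilon g^*$, which implies the lemma. □

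The next lemma adapts continuous greedy to individual budgets.

**Lemma 2.** *Let $g$ be admissible on $k$-sets with $g(\mathbf 0)=0$, and let $r_1,\dots,r_k\ge0$ be budgets. Let $\mathbf t$ be a best feasible $k$-set among those using only pairs $(e,i)$ with $c(e)\le\epsilon^3r_i$. In polynomial time one can find a random feasible $\mathbf s$ with $\mathbb E\,g(\mathbf s)\ge(1/2-3\epsilon)g(\mathbf t)$.*

**Proof.** Keep only these pairs, and let $\mu\le g(\mathbf t)$ be their largest singleton value. We may assume $\mu>0$. Let $Q$ be the polytope given by $y\ge0$, $\sum_iy_{e,i}\le1$ and $\sum_ec(e)y_{e,i}\le r_i$.

Put $N=n^2/\epsilon$ and $y^0=0$. At step $l$, estimate each coordinate of $\nabla G(y^l)$ within $\epsilon\mu/(4n)$. Let $z^l\in Q$ maximize the estimated linear function, and set $y^{l+1}=y^l+z^l/N$. With polynomially many samples, all estimates are accurate with probability at least $1-\epsilon$. Assume that they are.

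Put $h^l=y^l+(1-l/N)\mathbf t$. Since $y^l\le h^l-\mathbf t/N\le h^{l+1}$, and second derivatives of $G$ have absolute value at most $\mu$,
$$G(h^l)-G(h^{l+1})\le\frac{\langle\nabla G(y^l),\mathbf t\rangle}{N}\le G(y^{l+1})-G(y^l)+\frac{\epsilon\mu}{N}.$$
Summing gives $G(y^N)\ge(1-\epsilon)g(\mathbf t)/2$.

Sample $R\sim(1-\epsilon)y^N$. Keep $(e,i)\in R$ if the elements after $e$ with label $i$ in $R$ have total cost at most $(1-\epsilon^3)r_i$. The first kept pair of each type certifies feasibility. By Chebyshev's inequality, the test fails with probability at most $\epsilon^3/(\epsilon-\epsilon^3)^2\le2\epsilon$. The test is independent of the labels of $e$ and of all earlier elements. By (1), the kept pairs have expected value at least $(1-2\epsilon)(1-\epsilon)G(y^N)$. Multiplying the factors proves the lemma. □

### 4.2. Local search with advice (LSAdv)

**Heavy and light pairs.** Fix an optimal solution $\mathbf o$. Give each $a\in\mathbf o$ the *share* $\Delta_af(\mathbf o_{<a})$. The shares sum to $\mathsf{opt}$, and by (1), deleting pairs from $\mathbf o$ loses at most their total share.

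For each type, sort its pairs by decreasing cost and cut them into consecutive blocks of $\epsilon^{-3}$ pairs. The last block may be incomplete, and we append empty blocks if necessary. Among the first $1/\epsilon$ blocks, discard one of least share. Call the pairs before it *heavy* and those after it *light*.

The discarded share is at most $\epsilon\,\mathsf{opt}$ in total, and there are at most $K=k\epsilon^{-4}$ heavy pairs. Let $b_i$ be the cost of the heavy pairs of type $i$. A light pair follows a full discarded block, so
$$c(e)\le\epsilon^3(B_i-b_i)\quad\text{for every light pair }(e,i).\tag{4}$$

Create one slot $j$ for each heavy pair, with the type of that pair, and let $o_j$ be its element. An edge $(e,j)$ stands for giving $e$ the type of $j$. The algorithm works on a pool $P\subseteq V$ and maintains a committed $k$-set $C$. Put $g(\mathbf s)=f(C+\mathbf s)$, defined on the uncommitted slots and pool elements.

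**The potential.** Put $T=\epsilon^{-6}$ and $\eta=(1-\epsilon)/T$. For $0\le N\le T$, define
$$d(N)=\frac{(1-\epsilon)^{T-N}}{T},\qquad\zeta(N)=1-\sum_{l=1}^Nd(l)\ge1-\epsilon^5.$$
A *configuration* is an edge set $A$ in which all degrees are at most $T$. Let $N_e$ be the degree of element $e$. Set $y_{e,j}=\eta\zeta(N_e)$ on $A$ and $y_{e,j}=0$ elsewhere. This vector satisfies the hypotheses of Lemma 1. The factor $\zeta$ acts as a price on crowded elements. Define
$$\Psi(A)=\int_\epsilon^1G(ty)\frac{dt}{t},\qquad w_a=\int_\epsilon^1\partial_aG(ty)\,dt.$$
As a function of $y$, the potential is affine in the coordinates of each element, with coefficients $w_a$. Also $\langle w,y\rangle=G(y)-G(\epsilon y)\le G(y)$.

Call $A$ *reduced* if deleting any edge strictly decreases $\Psi$. To *reduce* $A$, delete offending edges one at a time. A *move* for $(e,j)\notin A$ adds this edge and deletes one old edge of $j$. The deletion is optional if $j$ has fewer than $T$ edges. Let $\mathrm{gain}(e,j)$ be the largest change in $\Psi$ over these moves.

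**Lemma 3.** *If $A$ is reduced, then every $N_e\le T-1$, so all moves produce configurations. Moreover, every matching $\mathbf t$ with no edge in $A$ satisfies*
$$(1-\epsilon)\langle w,\mathbf t\rangle\le(1+3\epsilon)G(y)+\frac1\eta\sum_{a\in\mathbf t}\mathrm{gain}(a).$$

**Proof.** Let $W_e$ be the sum of $w_a$ over the edges of $A$ at $e$. Deleting such an edge $a$ decreases $\Psi$ by
$$\mathrm{loss}(a)=\eta\bigl[\zeta(N_e-1)w_a-d(N_e)W_e\bigr]>0.$$
The losses at $e$ sum to at most $\eta W_e(1-N_ed(N_e))$. Since $Td(T)=1$, this excludes $N_e=T$.

A deletion at an element $e'$ changes only its coordinates, by at most $2\eta$ in total. Let $a$ be an edge at another element. Let $m_0$ be its expected marginal under $ty$ given that $e'$ is unlabeled, and $m_j\in[0,m_0]$ its expected marginal given that $e'$ has label $j$. Then
$$\partial_aG(ty)=m_0-\sum_jt\,y_{e',j}(m_0-m_j)\ge\epsilon m_0.$$
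So the deletion changes $w_a$ by at most $(2\eta/\epsilon)w_a\le2\epsilon^5w_a$.

For $(e,j)\in\mathbf t$, consider the random move that deletes at most one edge of $j$, each with probability $1/T$. The deleted edge is not at $e$. Hence
$$\mathrm{gain}(e,j)\ge\eta\bigl[(1-\epsilon)w_{e,j}-(1+2\epsilon^5)d(N_e+1)W_e\bigr]-\frac1T\sum_{a\in A\text{ at }j}\mathrm{loss}(a).$$
Sum over $\mathbf t$. As $\mathbf t$ is a matching and all losses are positive,
$$(1-\epsilon)\langle w,\mathbf t\rangle-\frac1\eta\sum_{a\in\mathbf t}\mathrm{gain}(a)\le\sum_e\frac{W_e}{T}\Bigl[1+(1+2\epsilon^5)Td(N_e+1)-N_ed(N_e)\Bigr].$$
With $s=T-N_e\ge1$, the bracket is at most
$$1+2\epsilon^5+\epsilon(1-\epsilon)^{s-1}+s(1-\epsilon)^s/T\le1+\epsilon+3\epsilon^5.$$
Finally, $(1-\epsilon)(1-\epsilon^5)\sum_eW_e/T\le\langle w,y\rangle\le G(y)$. The lemma follows because $\epsilon\le1/10$. □

**Algorithm 1. LSAdv.**

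**Input:** a pool $P$, an estimate $v$ of $\mathsf{opt}$, and an advice string with integers in unary.

1. Read the number of slots of each type, at most $\epsilon^{-4}$ each. Set $C\leftarrow\mathbf 0$ and $\gamma\leftarrow\epsilon\eta v/K$.
2. Start a phase: set $A\leftarrow\emptyset$ and $D\leftarrow\emptyset$.
3. Repeatedly read and execute one of the following instructions.
   - **Commit.** Add $D$ to $C$, remove its slots and elements, and go to Step 2.
   - **Stop.** Return $(C,A)$.
   - **Try.** Choose an uncommitted slot $j$ uniformly at random and read $\ell\ge0$. If $\ell=0$, do nothing. Otherwise take a cheapest $e$ with $(e,j)\notin A$ and $\mathrm{gain}(e,j)\ge\ell\gamma$, make its best move, and reduce $A$. Then read a bit, and add $(e,j)$ to $D$ if it is $1$.

The run aborts if the advice ends or cannot be executed.

**Truthful advice.** Call an uncommitted slot *open* if it has no edge in $D$, and put $\Gamma=\sum_{j\text{ open}}\mathrm{gain}(o_j,j)$. The *truthful advice* gives the correct slot counts and then acts as follows.

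- It says Commit if the share of $D$ exceeds $\epsilon\,\mathsf{opt}$.
- Otherwise it says Stop if $\Gamma\le2K\gamma$.
- Otherwise it says Try. It gives $\ell=\max\{0,\lfloor\mathrm{gain}(o_j,j)/\gamma\rfloor\}$ if $j$ is open, and $\ell=0$ if not. The bit is $1$ exactly when $e=o_j$.

Under this advice, $C$ and $D$ consist of heavy pairs. Also $(o_j,j)\notin A$ for every open $j$, so $\Gamma$ is defined.

**Lemma 4.** *Suppose that $0<\mathsf{opt}/2\le v\le\mathsf{opt}$, that $P$ contains all heavy elements, and that the light pairs with elements in $P$ have total share at most $2\epsilon\,\mathsf{opt}$. Let $\mathbf o_L$ consist of the other light pairs. With truthful advice, Algorithm 1 reads $O(k\epsilon^{-13})$ bits in expectation. When it stops, there is a matching $M\subseteq A$ such that $\mathbf s=C+M$ spends at most $b_i$ on each type $i$ and*
$$f(\mathbf s)+f(\mathbf s+\mathbf o_L)\ge(1-O(\epsilon))\,\mathsf{opt}.$$

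**Proof.** Whenever a move is made for slot $j$, the element $o_j$ is a candidate. Thus $c(e)\le c(o_j)$ for every $(e,j)\in A$, which proves the cost bound for every matching in $A$. Lemma 1 then gives $G(y)\le2\,\mathsf{opt}$, and hence $0\le\Psi\le2\,\mathsf{opt}/\epsilon$, at all times.

*Length of the advice.* Each Commit moves a share greater than $\epsilon\,\mathsf{opt}$ into $C$, so there are at most $1/\epsilon$ phases. Each Try raises $\Psi$ by at least $\ell\gamma$. The sum of all values $\ell$ is therefore at most $2\,\mathsf{opt}/(\epsilon^2\gamma)=O(k\epsilon^{-13})$.

Before each Try we have $\Gamma>2K\gamma$, so the conditional expectation of $\ell$ is at least $\Gamma/(K\gamma)-1\ge1$. The expected number of Try instructions, and thus the expected advice length, is $O(k\epsilon^{-13})$.

*Value.* At termination, let $\mathbf t=\{(o_j,j):j\text{ open}\}$. We have $\Gamma/\eta\le2\epsilon\,\mathsf{opt}$, so Lemma 3 gives
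$$\langle w,\mathbf t\rangle\le G(y)+O(\epsilon)\,\mathsf{opt}.\tag{5}$$
Put $g_L(\cdot)=f(C+\cdot+\mathbf o_L)$, with extension $G_L$. Counting the missing shares gives $g_L(\mathbf t)\ge(1-4\epsilon)\mathsf{opt}$.

Let $h(\tau)=\tau y+(1-\tau)\mathbf t$. Diminishing returns give $0\le\nabla G_L(h(\tau))\le\nabla G(\tau y)$, so
$$\frac{d}{d\tau}G_L(h(\tau))\ge-\langle\nabla G(\tau y),\mathbf t\rangle.$$
Integrate over $[\epsilon,1]$ and use $G_L(h(\epsilon))\ge(1-\epsilon)g_L(\mathbf t)$. This gives
$$G_L(y)\ge(1-5\epsilon)\,\mathsf{opt}-\langle w,\mathbf t\rangle.$$
Together with (5), we obtain $G(y)+G_L(y)\ge(1-O(\epsilon))\mathsf{opt}$. Lemma 1, applied to the admissible function $g+g_L$, supplies $M$. □

### 4.3. The main algorithm

Let $\mu$ be the largest value of a feasible single pair, so that $\mu\le\mathsf{opt}\le n\mu$. We may assume $\mu>0$. Let $\Lambda=O(k\epsilon^{-13})$ be twice the bound on the expected advice length in Lemma 4.

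**Algorithm 2. One trial.**

1. Choose $v$ uniformly from $\{2^r\mu:r=0,\dots,\lfloor\log_2n\rfloor\}$.
2. Put each element in $P$ independently with probability $\epsilon$.
3. Run Algorithm 1 with $\Lambda$ uniformly random advice bits, obtaining $(C,A)$.
4. Choose $M\subseteq A$ uniformly. Abort unless $\mathbf s=C+M=(S_1,\dots,S_k)$ is a feasible $k$-set.
5. Apply Lemma 2 on $V\setminus P$ to $f(\mathbf s+\cdot)-f(\mathbf s)$, with budgets $B_i-c(S_i)$. Return $\mathbf s$ together with the result.

An aborted trial returns $\mathbf 0$.

**Theorem 1.** *For every $\epsilon\in(0,1/2)$, monotone kSMIK has a randomized $(1/2-\epsilon)$-approximation algorithm that makes $2^{O(k/\epsilon^{13})}n^{O(1)}$ value queries. Its running time is $2^{O(k/\epsilon^{13})}$ times a polynomial in the input size.*

**Proof.** The estimate $v$ is suitable with probability at least $1/(1+\log_2n)$. The pool contains all heavy elements with probability at least $\epsilon^K$. Given this, Markov's inequality shows that the condition on light pairs in Lemma 4 holds with probability at least $1/2$.

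With probability at least $1/2$ over the slot choices, the truthful advice has length at most $\Lambda$. The random advice then begins with it with probability at least $2^{-\Lambda}$. Step 4 selects the matching of Lemma 4 with probability at least $2^{-KT}$.

Suppose that all these events occur. By (4) and $c(S_i)\le b_i$, the $k$-set $\mathbf o_L$ is among those considered in Lemma 2. The output therefore has expected value at least
$$f(\mathbf s)+\bigl(\tfrac12-3\epsilon\bigr)\bigl(f(\mathbf s+\mathbf o_L)-f(\mathbf s)\bigr)\ge\bigl(\tfrac12-O(\epsilon)\bigr)\mathsf{opt}.$$
The output value never exceeds $\mathsf{opt}$. So, with probability at least $\epsilon$, it is at least its expectation minus $\epsilon\,\mathsf{opt}$.

Consequently, the best of $2^{O(k/\epsilon^{13})}(1+\log_2 n)$ trials has value $(1/2-O(\epsilon))\mathsf{opt}$ with probability at least $1-\epsilon$.

A configuration has at most $KT$ edges. Differences of $\Psi$ are integrals of polynomials and can be computed exactly with $2^{O(KT)}$ queries, where $KT=k\epsilon^{-10}$. Each trial executes at most $\Lambda$ instructions, so the stated complexity follows. Rescaling $\epsilon$ by a constant completes the proof. □

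## 5. A Matching Lower Bound

In the hard instances, a hidden eighth of the types should receive cheap elements, and each other type should receive one expensive element. An algorithm that cannot find the hidden types gains by spreading the cheap elements over many types. However, each type used in this way has no room for an expensive element. We show that every compromise has value below $1/2$.

### 5.1. Two kernels

Call a continuously differentiable function of two variables *regular* if it vanishes at the origin and both partial derivatives lie in $[0,1]$ and are nonincreasing in both variables. A regular function is at most the sum of its arguments. Fix $0<\delta\le10^{-4}$, and put
$$\varphi_\rho(t)=\frac{1-(1-t)^{2-\rho}}{2-\rho},\qquad\psi(t)=1-e^{-t}.$$
Part (a) below is a reparametrization of the kernel of Chen (2026).

**Lemma 5.**

*(a) For $0\le\rho\le1/2$, there is a regular $\Phi_\rho$ on $\{X,Y\ge0,\ X+Y\le1\}$ with $\Phi_\rho(0,Y)\ge(1-2\delta)Y$ and*
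$$\Phi_\rho(X,Y)=\varphi_\rho(X+Y)\quad\text{whenever }Y\le\rho(X+Y)+\delta.$$

*(b) There is a regular $h$ on $[0,\infty)\times[0,1]$ with $h(0,1)\ge1-2\delta$ and*
$$h(\alpha,\beta)=\psi(\alpha+\beta)\quad\text{whenever }\beta\le\delta(2+\alpha).$$

**Proof.** (a) Put $Z=X+Y$ and $t=\min\{Z,(X+\delta)/(1-\rho)\}$. Define
$$\Phi_\rho(X,Y)=\varphi_\rho(t)+\varphi_\rho'(t)(Z-t).$$
We have $t=Z$ exactly when $Y\le\rho Z+\delta$. In both regions,
$$\partial_Y\Phi_\rho=(1-t)^{1-\rho},\qquad\partial_X\Phi_\rho=(1-Z)(1-t)^{-\rho}.$$
These satisfy $0\le\partial_X\Phi_\rho\le\partial_Y\Phi_\rho\le1$ and extend continuously by zero to $t=1$.

Since $t$ is nondecreasing in both variables, $\partial_Y\Phi_\rho$ is nonincreasing. Where $t=Z$, the two derivatives coincide. Where $t<Z$, the function $\partial_X\Phi_\rho$ decreases in $Y$, and its $X$-derivative is
$$(1-t)^{-\rho}\Bigl[-1+\frac{\rho}{1-\rho}\cdot\frac{1-Z}{1-t}\Bigr]\le0.$$
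At $X=0$ we have $t\le2\delta$, so $\partial_Y\Phi_\rho\ge1-2\delta$.

(b) Put $r=\max\{0,\beta-\delta(2+\alpha)\}$ and $t=\alpha+\beta-r$, and define $h=\psi(t)+\psi'(t)r$. In both regions,
$$\partial_\beta h=e^{-t},\qquad\partial_\alpha h=e^{-t}\bigl(1-(1+\delta)r\bigr).$$
Since $r\le1-2\delta$, we have $(1+\delta)r\le1-\delta$. Both derivatives are therefore continuous and lie in $[0,1]$.

Where $\beta<\delta(2+\alpha)$, all second derivatives are negative. Where $r>0$,
$$\partial_{\beta\beta}h=0,\qquad\partial_{\alpha\beta}h=-(1+\delta)e^{-t},\qquad\partial_{\alpha\alpha}h=-(1+\delta)e^{-t}\bigl(1-\delta-(1+\delta)r\bigr)\le0.$$
At $\alpha=0$ we have $t\le2\delta$, so $h(0,1)\ge e^{-2\delta}\ge1-2\delta$. □

### 5.2. The hard instances

Take $\delta=10^{-4}$ and $k=8m$ with $m\ge1/\delta$. Every budget is $k$. There are $mk$ *cheap* elements of cost $1$ and $7m$ *expensive* elements of cost $k$, at most $k^2$ elements in all.

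Choose a set $H$ of $m$ types uniformly at random. Given $H$, choose $\mathbf o$ uniformly among the $k$-sets that give $k$ cheap elements to each type in $H$ and one expensive element to each other type. This $k$-set is feasible. Call a pair *correct* if it belongs to $\mathbf o$, and *wrong* otherwise.

For any $k$-set $\mathbf s$, let $k\alpha_i$ and $k\beta_i$ be its numbers of wrong and correct cheap pairs of type $i$, and put $u_i=\alpha_i+\beta_i$. Let $7mX'$ and $7mY'$ be its numbers of wrong and correct expensive pairs. Set
$$X=\frac1m\sum_{i\notin H}h(\alpha_i,\beta_i),\qquad Y=\frac1m\sum_{i\in H}h(\alpha_i,\beta_i).$$
Then $\beta_i\le1$ and $X+Y\le\frac1m\sum_iu_i\le1$, so we may define
$$f_{\mathbf o}(\mathbf s)=\frac5{17}\Phi_{1/8}(X,Y)+\frac{12}{17}\Phi_0(X',Y').$$
We compare it with a function that does not depend on $\mathbf o$:
$$\bar f(\mathbf s)=\frac5{17}\varphi_{1/8}(\bar Z)+\frac{12}{17}\varphi_0(X'+Y'),\qquad\bar Z=\frac1m\sum_{i=1}^k\psi(u_i).$$

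**Lemma 6.** *The function $f_{\mathbf o}$ is monotone and $k$-submodular, with $f_{\mathbf o}(\mathbf 0)=0$, $f_{\mathbf o}\le1$ and $f_{\mathbf o}(\mathbf o)\ge1-4\delta$.*

**Proof.** Adding a fixed cheap pair raises one fixed variable $\alpha_i$ or $\beta_i$ by $1/k$. By regularity of $h$, this raises one fixed variable among $X,Y$, by a nonnegative amount that does not increase when $\mathbf s$ is extended. Extending $\mathbf s$ does not decrease $X$ or $Y$. By regularity of $\Phi_{1/8}$, the marginal of the pair is nonnegative and nonincreasing.

The same argument with $\Phi_0$ covers expensive pairs, so $f_{\mathbf o}$ is admissible. The values at $\mathbf 0$ and the bound $f_{\mathbf o}\le1$ follow from regularity. At $\mathbf o$ we have $X=X'=0$, $Y\ge1-2\delta$ and $Y'=1$, so $f_{\mathbf o}(\mathbf o)\ge(1-2\delta)^2$. □

**Lemma 7.** *For every fixed $k$-set $\mathbf s$, feasible or not, $\Pr[f_{\mathbf o}(\mathbf s)\ne\bar f(\mathbf s)]\le2^{-\Omega(k)}$.*

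**Proof.** We use the inequality of Hoeffding (1963): the average of $r$ numbers drawn without replacement from a list in $[0,1]$ exceeds its mean by more than $\delta$ with probability at most $e^{-2\delta^2r}$.

Given $H$ and $i\in H$, the variable $\beta_i$ is such an average of $k$ numbers, with mean $u_i/m\le\delta(1+\alpha_i)$. For $i\notin H$ we have $\beta_i=0$. Thus, except with probability $me^{-2\delta^2k}$, every $\beta_i$ is at most $\delta(2+\alpha_i)$. In that case $h(\alpha_i,\beta_i)=\psi(u_i)$ for all $i$.

Next, $\frac1m\sum_{i\in H}\psi(u_i)$ is such an average of $m$ numbers, with mean $\bar Z/8$. It is at most $\bar Z/8+\delta$ except with probability $e^{-2\delta^2m}$.

Finally, put $r=\lceil7\delta m\rceil$. Given $H$, any $r$ specified expensive pairs are all correct with probability at most $(7m-r)!/(7m)!$. A union bound gives $\Pr[Y'>\delta]\le1/r!$.

Outside these three events, $X+Y=\bar Z$, $Y\le\bar Z/8+\delta$ and $Y'\le\delta$. Lemma 5(a) then gives $f_{\mathbf o}(\mathbf s)=\bar f(\mathbf s)$. □

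**Lemma 8.** *Every feasible $\mathbf s$ has $\bar f(\mathbf s)<0.4953$.*

**Proof.** Suppose that $\mathbf s$ omits a fraction $x$ of the expensive elements. Each selected expensive element fills a knapsack, so only $m(1+7x)$ types can hold cheap elements. Since $\sum_iu_i\le m$ and $\psi$ is increasing and concave,
$$\bar Z\le z(1+7x),\qquad\text{where }z(p)=p\,(1-e^{-1/p}).$$
Hence $\bar f(\mathbf s)\le U(x)$, where
$$U(x)=\frac5{17}\varphi_{1/8}\bigl(z(1+7x)\bigr)+\frac6{17}(1-x^2).$$
The function $z$ is concave, and $\varphi_{1/8}$ is increasing and concave. So $U$ is concave on $[0,1]$.

With errors below $10^{-5}$,
$$z(1.7)\approx0.75598,\qquad z'(1.7)\approx0.11804,$$
$$\varphi_{1/8}(z(1.7))\approx0.49545,\qquad\varphi_{1/8}'(z(1.7))\approx0.29107.$$
Thus $U(0.1)<0.49514$ and $0<U'(0.1)<0.00017$. The tangent at $0.1$ gives $U(x)<0.49514+0.9\cdot0.00017<0.4953$ on $[0,1]$. □

**Theorem 2.** *Every randomized $0.496$-approximation algorithm for monotone kSMIK makes $2^{\Omega(\min\{k,\sqrt n\})}$ value queries in the worst case, provided $k$ and $n$ are sufficiently large. This holds even if all budgets are equal and there are only two distinct costs.*

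**Proof.** First consider the instances above and an algorithm making at most $Q$ queries. Fix its random bits and answer its queries with $\bar f$. Its queries and output are then independent of $\mathbf o$.

By Lemma 7, except with probability $(Q+1)2^{-\Omega(k)}$, the functions $f_{\mathbf o}$ and $\bar f$ agree on all these $k$-sets. The run on $f_{\mathbf o}$ is then identical, and its output has value below $0.4953$ by Lemma 8. Averaging over $\mathbf o$ and the random bits, the expected value is at most
$$0.4953+(Q+1)2^{-\Omega(k)}.$$
By Lemma 6, it must be at least $0.496(1-4\delta)>0.4958$. Hence $Q=2^{\Omega(k)}$.

For general $k$ and $n$, run the construction with the number of types equal to the largest multiple of $8$ not exceeding $\min\{k,\sqrt n\}$. Add extra types with the same budget and extra elements of cost $1$, and let the objective ignore all pairs that involve them. This preserves admissibility and the argument. □

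Theorems 1 and 2 together give the threshold.

**Corollary 1.** *Fix $0<\epsilon\le0.004$ and let $k=k(n)$. Monotone kSMIK has a randomized $(1/2-\epsilon)$-approximation with $n^{O(1)}$ value queries if and only if $k=O(\log n)$.*

No fixed bound on the relative costs removes the obstruction.

**Corollary 2.** *Fix an integer $L\ge1$. For large $k$ and $n\ge k^2$, ratio $1/2-0.003/L^2$ for monotone kSMIK requires $2^{\Omega_L(k)}$ value queries, even if $c(e)\le B_i/L$ for all $e$ and $i$.*

**Proof.** Modify the construction as follows.

- Use $\delta=10^{-4}/L^2$, budgets $Lk$, and $N=Lk-m$ expensive elements.
- Let $\mathbf o$ give $L-1$ expensive elements to each type in $H$ and $L$ to every other type. Cheap elements are assigned as before.
- Normalize $X'$ and $Y'$ by $N$.
- Put $b=7m/N=7/(8L-1)$, and replace the weights $5/17$ and $12/17$ by $5b^2/(5b^2+12)$ and $12/(5b^2+12)$.

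Lemma 6 is unchanged. In Lemma 7, the bound $1/r!$ becomes $L^r/r!$ with $r=\lceil\delta N\rceil$.

If a feasible $\mathbf s$ omits $7mx$ expensive elements, then $X'+Y'=1-bx$, and at most $m(1+7\min\{x,1\})$ types have room for cheap elements. Therefore
$$\bar f(\mathbf s)-\frac12\le\frac{17b^2}{5b^2+12}\Bigl(U(\min\{x,1\})-\frac12\Bigr)\le-0.0047\,b^2\le-\frac{0.0035}{L^2}.$$
The required expected value is at least $(1/2-0.003/L^2)(1-4\delta)\ge1/2-0.0032/L^2$. The proof of Theorem 2 now applies. □

## 6. Conclusion

For monotone kSMIK and fixed small $\epsilon$, ratio $1/2-\epsilon$ can be reached with a number of queries that is single-exponential in $k$ and polynomial in $n$. This dependence on $k$ is necessary when $n\ge k^2$. Individual knapsacks are thus strictly harder to approximate than a shared knapsack or a matroid.

The algorithm is offline, and its dependence on $\epsilon$ is too large for practical use. We have not determined the best polynomial-time ratio for unbounded $k$, only that it is below $0.496$. Our lower bound also uses two different costs, so it does not decide the case of individual size constraints.
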